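# A short proof that minimising emissions in traffic assignment is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traffic assignment; Emissions; Non-monotonic cost functions; Complexity analysis; Exact cover

## Abstract

On a fast road, additional traffic can lower the emissions of each vehicle by slowing it down. Tidswell, Downward, Thielen and Raith (2021) showed that this effect makes it strongly NP-hard to minimise total emissions in static Traffic Assignment (TA), even in acyclic networks with identical demands and identical arcs. In this paper, we give a shorter proof of their theorem with all of its restrictions. The only assumption on the shape of the arc cost is that it strictly decreases for small flows. We use a classical network for exact cover and analyse it with a single identity, without derivatives, concavity or rerouting of flow. The hard instances have a single origin, and every path has at most two arcs.

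## 1. Introduction

Vehicle emissions per kilometre are usually modelled as a u-shaped function of average speed. When the free-flow speed of a road exceeds the speed at which emissions are lowest, the emissions per vehicle first fall and then rise as flow increases. Speed limits can remove the falling part (Patil, 2016; Raith et al., 2016). Without them, minimising total emissions in TA is in general a non-convex problem.

Tidswell et al. (2021, Theorem 4) prove that this problem is strongly NP-hard. Their reduction from 3-SAT has one kind of commodity for variables and another for clauses. For each kind, a lemma based on second derivatives shows that some optimal flow does not split the demand. The arcs used by the unsplit flows are then counted.

We obtain the same theorem from a network with two layers of arcs and one kind of commodity. The structure of the network bounds the flow on each arc, and emissions per vehicle are lowest when this bound is reached. A flow therefore meets the obvious lower bound on total emissions precisely when every arc is empty or full, and such a flow describes an exact cover. Split flows need no separate treatment. The network itself is well known, as discussed in Section 2.2; our contribution is the observation that it gives the emissions theorem through monotonicity alone.

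Section 2 sets out the model and reviews related work. Section 3 contains the proof, followed by a consequence for approximation, and Section 4 concludes.

## 2. The traffic assignment problem

Let $\mathcal G=(\mathcal V,\mathcal A)$ be a directed graph with commodities $(s_i,t_i,d_i)$ for $i=1,\dots,K$. A *feasible flow* distributes each demand $d_i>0$ over the simple paths from $s_i$ to $t_i$ in arbitrary non-negative real amounts. We write $f_a$ for the total amount that uses arc $a$. If each unit of flow on $a$ incurs the cost $c_a(f_a)$, the total cost is

$$C(f)=\sum_{a\in\mathcal A} f_a\,c_a(f_a). \tag{1}$$

### 2.1. Emissions as arc costs

Consider an arc with length $s>0$, free-flow speed $v_0>0$ and practical capacity $k>0$. The BPR travel-time function with $\alpha=0.15$ and $\beta=4$ (Bureau of Public Roads, 1964) gives the speed at flow $x$ as

$$v(x)=\frac{v_0}{1+0.15\,(x/k)^4}. \tag{2}$$

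Following Song et al. (2013), the emissions per vehicle and kilometre at speed $v$ are

$$e(v)=\mathfrak a/v+\mathfrak b+\mathfrak c\,v+\mathfrak d\,v^2. \tag{3}$$

The cost of the arc is then

$$c(x)=s\,e(v(x)). \tag{4}$$

By an *emissions function* we mean a positive function $c$ given by (2)–(4) with rational parameters. It is encoded by listing these parameters.

### 2.2. Literature overview on related hardness results

A network consisting of a root, a layer of sets and a layer of elements is the standard way to express covering problems in network design. The closest earlier work that we know is that of Guisewite and Pardalos (1990, 1991) on single-source concave-cost flows, and we recall this network from their reduction from three-dimensional matching. Anshelevich et al. (2008) use such a network for cost-sharing games. Meyers and Schulz (2012) classify the complexity of minimising total cost in congestion games, including games with non-increasing costs.

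In these games, each player chooses one path by definition. For uncapacitated concave-cost flows, an extreme-point argument provides an unsplit optimum. In our setting, demand may be split, and every arc must carry the same prescribed function (4), so no arc can be made free of cost. Identity (7) below deals with both points at once. It requires neither concavity of $x\,c(x)$ nor a description of extreme flows.

## 3. NP-hardness

We study the following problem of Tidswell et al. (2021).

**Definition 1** (*Emissions-Optimal Flow Problem (SO-E)*).

INSTANCE: A directed graph, a length and an emissions function for each arc, and commodities with rational demands.

TASK: Compute a feasible flow for which the total emissions (1) are smallest.

The decision version asks whether some feasible flow satisfies $C(f)\le B$ for a given rational $B>0$.

All arcs in our instances share one fixed emissions function $c$, of which we require the following.

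**Property 1.** *There is a rational $d>0$ such that $c$ is strictly decreasing on $(0,3d]$.*

Tidswell et al. (2021) assume that $c'<0$ and $c''\le 0$ on some interval $(0,\hat f]$. The first of these conditions already gives Property 1 for any positive rational $d\le \hat f/3$, so every function covered by their proof is covered here.

The property can also be read directly from the model. Suppose that $e$ is u-shaped, that is, strictly decreasing up to a speed $v^*$ and strictly increasing beyond it, and let $v_0>v^*$. The speed (2) decreases strictly and continuously from $v_0$, so there is a rational $d>0$ with $v(3d)\ge v^*$. On $(0,3d]$, the function $c$ is then a strictly increasing function of a strictly decreasing one, and Property 1 holds. For example, Tidswell et al. (2021) report $v^*=40.8$ km/h for CO and $v^*=32.3$ km/h for NO$_x$. In both cases we may take $s=1$, $v_0=50$, $k=3$ and $d=1$, since $v(3)=50/1.15>43$.

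We reduce from Exact Cover by 3-Sets (X3C). An instance consists of a finite set $U$ and a family $\mathcal S$ of three-element subsets of $U$. The question is whether $\mathcal S$ contains an *exact cover*, that is, a subfamily that partitions $U$. This problem is NP-complete (Karp, 1972; Garey and Johnson, 1979, problem SP2). We may assume that $U\neq\emptyset$ and that every element lies in some member of $\mathcal S$, as the answer is otherwise immediate.

The graph has a root $r$, a node for each $S\in\mathcal S$ and a node for each $u\in U$. Its arcs form two layers:

$$(r,S)\quad\text{for } S\in\mathcal S,\qquad\qquad (S,u)\quad\text{for } u\in S\in\mathcal S.$$

Every arc has length $s$ and emissions function $c$. For each $u\in U$ there is a commodity $(r,u,d)$, and the bound is

$$B=|U|\,d\,\bigl(c(3d)+c(d)\bigr). \tag{5}$$

Let $f$ be any feasible flow. The arc $(S,u)$ can be used only by the commodity of $u$, and the arc $(r,S)$ only by the commodities of the three elements of $S$. Hence

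$$f_{(r,S)}\le 3d\qquad\text{and}\qquad f_{(S,u)}\le d. \tag{6}$$

Call an arc *full* if its flow equals its bound in (6), and *empty* if its flow is zero. Each layer carries a total flow of $|U|\,d$, so

$$C(f)-B=\sum_{S\in\mathcal S} f_{(r,S)}\bigl[c(f_{(r,S)})-c(3d)\bigr]+\sum_{S\in\mathcal S}\sum_{u\in S} f_{(S,u)}\bigl[c(f_{(S,u)})-c(d)\bigr]. \tag{7}$$

An empty or full arc contributes zero to the right-hand side. By (6) and Property 1, any other arc contributes a positive amount. Therefore

$$C(f)\le B\iff\text{every arc is empty or full}. \tag{8}$$

**Theorem 1.** *Fix any emissions function $c$ of the form (2)–(4) that has Property 1. The SO-E problem is strongly NP-hard, even if the graph is acyclic, all demands are equal, and all arcs have the same length and the emissions function $c$. This remains true if all commodities share one origin and every path has at most two arcs.*

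**Proof.** Given an exact cover, send the demand of each $u$ through the member of the cover that contains $u$. The arcs entering or leaving a member of the cover are full, and all other arcs are empty. Thus $C(f)\le B$ by (8).

Conversely, let $f$ be feasible with $C(f)\le B$, and consider the sets $S$ with $f_{(r,S)}>0$. They cover $U$, because every demand is met. By (8), each of them receives flow $3d$, which is the entire demand of its three elements. No element can therefore lie in two of them, so they form an exact cover.

The instance has all the stated restrictions and is constructed in polynomial time. Its arc parameters and demands are fixed rationals, and $B$ is a fixed rational multiple of $|U|$. The reduction thus remains polynomial when all numerators and denominators are written in unary, which gives strong NP-hardness. □

This completes the proof of the theorem of Tidswell et al. (2021). The same identity also yields hardness of approximation, for which we use one further result. There is a constant $\gamma>0$ such that it is NP-hard to distinguish X3C instances with an exact cover from those in which any pairwise disjoint members of $\mathcal S$ cover at most $(1-\gamma)|U|$ elements. This holds already for three-dimensional matching (Petrank, 1994, Theorem 4.4; see also Ostrovsky and Rosenbaum, 2014, Theorem 2.2).

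**Corollary 2.** *For each $c$ as in Theorem 1, there is an $\varepsilon>0$ such that, under the same restrictions, it is NP-hard to approximate the minimum total emissions within any factor smaller than $1+\varepsilon$.*

**Proof.** If there is an exact cover, the minimum is $B$. Suppose instead that pairwise disjoint sets cover at most $(1-\gamma)|U|$ elements, and let $f$ be feasible. By (6), a set $S$ with $f_{(r,S)}>5d/2$ carries more than half of the demand of each of its elements. Such sets are therefore pairwise disjoint, and together they carry at most $(1-\gamma)|U|d$ units. At least $\gamma|U|d$ units thus use first-layer arcs with flow at most $5d/2$, and (7) gives

$$C(f)-B\ \ge\ \gamma\,|U|\,d\,\bigl[c(5d/2)-c(3d)\bigr]=\varepsilon B,\qquad\text{where }\ \varepsilon=\gamma\,\frac{c(5d/2)-c(3d)}{c(3d)+c(d)}>0 .$$

An approximation within a factor smaller than $1+\varepsilon$ would distinguish the two cases. □

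## 4. Conclusion

We have shown that the strong NP-hardness of minimising emissions in TA follows from comparing the cost of each arc with its cost when full. One identity replaces the two concavity lemmas and the arc count of the original proof. The formulae (2)–(4) serve only to provide a fixed cost function with rational values at rational flows that strictly decreases for small flows, so the proof of Theorem 1 applies equally to other emissions models with these features.

Our instances have one origin but many destinations. The argument does not address a single origin–destination pair or planar networks, both of which are natural cases for further research.
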